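\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tp}[1]{{}^{t}#1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf Riesz distributions from Gaussian samples with randomly missing data:\\ a threshold at dimension eight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract:} A standard Gaussian sample with a fixed staircase of missing entries, replaced by zeros, has a scatter matrix whose law is a Riesz distribution with integer degrees of freedom $\nu_1\le\dots\le\nu_r$. We ask which real parameters are reached when the sample is finite and the set of missing entries is random. We determine them exactly for data missing completely at random and for arbitrary mechanisms. For data missing at random, a threshold appears: a Wishart distribution of order $r$ with non-integer degrees of freedom $\nu$ is obtained if and only if $\nu>r$ and $r\le 8$. When all the $\nu_i$ exceed a bound depending on $r$ and on their fractional parts, a Riesz distribution is obtained with data missing at random if and only if $\nu_1\le\dots\le\nu_r$ and no non-integer value occurs more than eight times.}

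\medskip
\noindent{\small{\it Keywords:} Riesz distribution, Wishart distribution, missing at random, stopping time, Laplace transform, Mellin transform.}

\noindent{\small AMS Classification: 60B20, 60E10, 60G40, 62H10.}

\section{Introduction}

Throughout, $V$ is the Euclidean space of real symmetric matrices of order $r$, with $\langle\theta,x\rangle=\tr(\theta x)$. We write $\Omega$ for its positive definite cone, $I_r$ for the identity and $\Delta$ for the determinant. The Laplace transform of a random element $X$ of $\overline\Omega$ is used in the shifted form
$$\LL_X(\theta)=E\exp\left(-\tfrac12\langle\theta-I_r,X\rangle\right).$$
If it is finite on $\Omega$, it is holomorphic on $\Omega+\ii V$. Powers and logarithms of complex numbers are principal ones.

The Wishart distribution $W_r(\nu)$ is defined by $\LL(\theta)=\Delta(\theta)^{-\nu/2}$. It exists exactly for $\nu\in\{0,1,\dots,r-1\}\cup(r-1,\infty)$, see \cite{FK}. For an integer $\nu$, it is the law of $U\,\tp U$, where $U$ is an $r\times\nu$ matrix of independent standard normal variables. The Riesz distributions $R(\nu_1,\dots,\nu_r)$ of Hassairi and Lajmi \cite{HL} have one number of degrees of freedom for each coordinate. Hassairi \cite{H} showed that for integers $\nu_1\le\dots\le\nu_r$ the same representation holds with missing data: the $i$th row of $U$ has $\nu_i$ normal entries followed by zeros. See also \cite{Ve,GI,HKZ} for fixed patterns of this kind.

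These constructions reach only a discrete set of parameters, and the usual descriptions of the other Riesz distributions are not Gaussian samples. The Bartlett decomposition uses chi-square variables with non-integer degrees of freedom. Graczyk and Ishi \cite{GI} treat real sample sizes as ``virtual'' quadratic maps, defined through Laplace transforms. D\'iaz-Garc\'ia \cite{DG} takes a non-Gaussian matrix $U$.

We keep the construction of \cite{H} and let the set of missing entries be random. Following Rubin \cite{Ru}, the probability of a pattern may be constant (data missing completely at random, MCAR), may depend on the observed entries only (missing at random, MAR), or may be arbitrary. Non-integer parameters then become possible. For example, let $r=2$ and $0<\gamma<1$. Take two observations, let $s^2$ be the determinant of their scatter matrix, and add a third observation with probability
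\begin{equation}\label{example}
\frac{e^{s}}{\Gamma(\gamma)}\int_s^\infty u^{\gamma-1}e^{-u}\,du .
\end{equation}
We shall see that the resulting scatter matrix has exactly the law $W_2(2+\gamma)$. In high dimension no such rule exists.

\begin{proposition}\label{stop}
Let $G_1,G_2,\dots$ be independent $N(0,I_r)$ vectors and let $T$ be a finite, possibly randomized, stopping time. If $r\ge9$ and $\sum_{j\le T}G_j\tp G_j$ has the law $W_r(\nu)$, then $\nu$ is an integer.
\end{proposition}

\begin{proof}
The number $\zeta=e^{4\pi\ii/r}$ satisfies $0<\re\zeta<1$ and $\zeta^{-r/2}=1$. Hence $Z_n=\exp\big(\frac{1-\zeta}{2}\sum_{j\le n}|G_j|^2\big)$ is a martingale. We have $|Z_{n\wedge T}|\le|Z_T|$, and $E|Z_T|=(\re\zeta)^{-r\nu/2}$ is finite. Therefore $1=EZ_T=\zeta^{-r\nu/2}=e^{-2\pi\ii\nu}$.
\end{proof}

We will show that this obstruction applies to every MAR mechanism on a finite sample, sequential or not, and that the number eight is sharp. Section 2 recalls the Riesz distributions. In Section 3 we prove the following, for finite standard Gaussian samples.
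\begin{itemize}
\item MCAR mechanisms give only the integer parameters $\nu_1\le\dots\le\nu_r$. Arbitrary mechanisms give an explicit set of real parameters (Theorem \ref{general}).
\item For non-integer $\nu$, the law $W_r(\nu)$ has a MAR representation if and only if $\nu>r$ and $r\le8$. An explicit rule then uses $\lfloor\nu\rfloor$ or $\lceil\nu\rceil$ complete observations.
\item In every dimension, once the $\nu_i$ exceed a bound depending on $r$ and on their fractional parts, $R(\nu_1,\dots,\nu_r)$ has a MAR representation if and only if the $\nu_i$ are nondecreasing and no non-integer value occurs more than eight times. The pattern can be taken to be a staircase as in \cite{H}, whose $i$th row has length $\lfloor\nu_i\rfloor$ or $\lceil\nu_i\rceil$.
\end{itemize}
The last two statements are Corollary \ref{main} and Theorem \ref{exist}. Below the bound, our description of the MAR parameters is incomplete; see Remark \ref{limit}.

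Two ingredients come from elsewhere. The explicit rule is a difference of two potentials of a random walk, as in Rost's theory of stopping distributions \cite{Ro}. To prove that it is a probability, we use the Mellin transform of a squared Bessel function, as Kadankova, Simon and Wang \cite{KSW} did for moments of Gamma type.

\section{Riesz distributions}

For $A\subset\{1,\dots,r\}$, let $\theta_A$ be the corresponding principal submatrix of $\theta$, with $\Delta(\theta_\emptyset)=1$. We write $[i,j]=\{i,\dots,j\}$, and we call the sets $[i,r]$ and $\emptyset$ final segments. For $\theta\in\Omega$, put
$$z_i=z_i(\theta)=\frac{\Delta(\theta_{[i,r]})}{\Delta(\theta_{[i+1,r]})}.$$
By Jacobi's identity for the minors of an inverse, the generalized power $\Delta_s(\theta^{-1})$ of \cite{FK} equals $\prod_iz_i^{-s_i}$.

Given $\nu\in\R^r$, define recursively
$$\rho_i=\#\{k<i:\ a_k>0\},\qquad a_i=\nu_i-\rho_i\qquad(1\le i\le r).$$
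Let $\Xi$ be the set of $\nu$ for which all the $a_i$ are nonnegative, and put $\Pi(\nu)=\{i:a_i>0\}$. In this notation, Gindikin's theorem \cite{G,FK} reads as follows.

\begin{theorem}
There is a probability distribution $R(\nu)$ on $\overline\Omega$ such that
\begin{equation}\label{riesz}
\LL(\theta)=\prod_{i=1}^rz_i^{-\nu_i/2}\qquad(\theta\in\Omega)
\end{equation}
if and only if $\nu\in\Xi$.
\end{theorem}

The law $R(\nu)$ is the one denoted by $R(\nu/2,I_r/2)$ in \cite{H}. Suppose that $X\sim R(\nu)$ and that $\nu_i=a$ on an interval $B$ of $b$ indices. Taking $\theta$ equal to the identity outside $B\times B$ shows that $X_B\sim W_b(a)$.

If $Y$ is obtained from an $N(0,I_r)$ vector by replacing the coordinates outside $A$ with zeros, then
\begin{equation}\label{column}
\LL_{Y\tp Y}(\theta)=\Delta(\theta_A)^{-1/2},\qquad\text{which equals }\prod_{i\in A}z_i^{-1/2}\text{ if $A$ is a final segment.}
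\end{equation}
Multiplying these transforms gives the theorem of \cite{H}.

We also need the Bartlett decomposition, including the singular case (see \cite{GI}). We prove it in the form used below.

\begin{proposition}\label{bartlett}
Let $X\sim R(\nu)$ and $\Pi=\Pi(\nu)$. The pivots
$$d_i=\frac{\Delta(X_{\Pi\cap[1,i]})}{\Delta(X_{\Pi\cap[1,i-1]})},\qquad i\in\Pi,$$
are independent, and $d_i$ is chi-square with $a_i$ degrees of freedom. The law of $X$ given $d=(d_i)_{i\in\Pi}$ depends on $\nu$ only through $\Pi$. For every measurable $p\ge0$,
\begin{equation}\label{tilt}
E\left[p(d)\,e^{-\frac12\langle\theta-I_r,X\rangle}\right]=E\left[p(d/z)\right]\prod_{i=1}^rz_i^{-\nu_i/2},\qquad d/z=(d_i/z_i)_{i\in\Pi}.
\end{equation}
\end{proposition}

\begin{proof}
Start from independent chi-square variables $d_i$, $i\in\Pi$, and independent standard normal variables $g_{ki}$. Put $t_i=\tp{(0,\dots,0,\sqrt{d_i},g_{i+1,i},\dots,g_{ri})}$ and $X=\sum_{i\in\Pi}t_i\tp t_i$. By triangularity, the pivots of $X$ are the $d_i$. Since $z_i$ is the Schur complement of $\theta_{[i+1,r]}$ in $\theta_{[i,r]}$, a Gaussian integration gives
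$$E\left[e^{-\frac12\tp t_i(\theta-I_r)t_i}\,\middle|\,d\right]=e^{-\frac12(z_i-1)d_i}\prod_{k>i}z_k^{-1/2}.$$
The left side of (\ref{tilt}) is thus $E\big[p(d)e^{-\frac12\sum_{i\in\Pi}(z_i-1)d_i}\big]\prod_kz_k^{-\rho_k/2}$, and rescaling each $d_i$ yields (\ref{tilt}). The choice $p=1$ shows that $X\sim R(\nu)$.
\end{proof}

\section{Main results}

Let $G=(g_{ij})$ be an $r\times N$ matrix of independent standard normal variables. Let $\mathbf M$ be a random subset of $[1,r]\times[1,N]$, the set of observed entries, and put
$$\pi_M(G)=P(\mathbf M=M\mid G),\qquad M_j=\{i:(i,j)\in M\}.$$
Let $U$ be the matrix $G$ with the entries outside $\mathbf M$ replaced by zeros, and let $X=U\,\tp U$. We say that $R(\nu)$ has a \emph{Gaussian representation} if it is the law of $X$ for some finite $N$ and some $\mathbf M$. The representation is
\begin{itemize}
\item \emph{MCAR} if every $\pi_M$ is constant;
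\item \emph{MAR} if every $\pi_M(u)$ depends only on the entries $u_{ij}$ with $(i,j)\in M$;
\item \emph{monotone} if every $\mathbf M_j$ is a final segment.
\end{itemize}
We denote by $N_i$ the number of observed entries in row $i$. Three conditions on $\nu\in\Xi$ will occur:
\begin{enumerate}
\item[(C1)] $\nu_1\le\nu_2\le\dots\le\nu_r$;
\item[(C2)] $a_i>1$ whenever $\nu_i$ is not an integer;
\item[(C3)] no non-integer value occurs more than eight times among $\nu_1,\dots,\nu_r$.
\end{enumerate}
When $R(\nu)$ is absolutely continuous, (C2) says that $\nu_i>i$ for each non-integer $\nu_i$. In the proofs, $c$ and $C$ are positive constants that may change from line to line.

\subsection{Arbitrary mechanisms}

\begin{theorem}\label{general}
Let $\nu\in\Xi$. The law $R(\nu)$ has a Gaussian representation if and only if {\rm(C1)} and {\rm(C2)} hold. It has an MCAR representation if and only if {\rm(C1)} holds and all the $\nu_i$ are integers.
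\end{theorem}

\begin{proof}
\emph{Necessity of} (C1). Since $\pi_M\le1$, formula (\ref{column}) gives
$$\LL_X(\theta)\le\sum_M\prod_j\Delta(\theta_{M_j})^{-1/2}.$$
For $t>1$, let $\theta$ differ from $I_r$ only by $\theta_{ii}=\theta_{i+1,i+1}=t$ and $\theta_{i,i+1}=\theta_{i+1,i}=\sqrt{t^2-1}$. All its principal minors are at least 1, so the right side is at most $2^{rN}$. By (\ref{riesz}), the left side is $t^{(\nu_i-\nu_{i+1})/2}$. Letting $t\to\infty$ gives $\nu_i\le\nu_{i+1}$.

\emph{Necessity of} (C2). Let $0<q<1$. For a standard normal $g$ we have $E|\alpha g+\beta|^{-q}\le C|\alpha|^{-q}$. By induction on the number of variables, $E|Q(G)|^{-q}$ is finite for every nonzero polynomial $Q$ that is affine in each entry.

Suppose that $\nu_i$ is not an integer. Then $a_i$ is not an integer, and $i\in\Pi(\nu)$. With $A=\Pi(\nu)\cap[1,i]$, we have $\Delta(X_A)=\prod_{k\in A}d_k>0$ almost surely. On the event $\mathbf M=M$, the Cauchy--Binet formula writes $\Delta(X_A)$ as a sum of squares of minors of $U$. These are polynomials in $G$, affine in each entry, and one of them is nonzero if the event has positive probability. Summing over $M$ gives $E\Delta(X_A)^{-q/2}<\infty$, whence $a_i>q$. Thus $a_i\ge1$, and so $a_i>1$.

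\emph{MCAR representations.} Sufficiency is the theorem of \cite{H}. Conversely, let $\theta$ differ from $I_r$ only by $\theta_{ii}=t$. We get $t^{-\nu_i/2}=Et^{-N_i/2}$ for all $t>0$, so $N_i=\nu_i$ almost surely.

\emph{Sufficiency of} (C1) \emph{and} (C2). As $t$ runs over $[0,1)$, the vector $(\lfloor\nu_i+t\rfloor)_i$ takes finitely many values $n^l$, on intervals of lengths $\delta_l>0$, and $\sum_l\delta_ln^l=\nu$. Each $n^l$ is a nondecreasing integer vector, so $\mu=\sum_l\delta_lR(n^l)$ is the law of $X$ for an MCAR mechanism. By (C2) and induction on the index $i$, we have $\Pi(n^l)=\Pi(\nu)$. Proposition \ref{bartlett} then shows that $R(\nu)=f\mu$, where
$$\frac1f=\sum_l\delta_lc_l\prod_{i\in\Pi(\nu)}d_i^{(n^l_i-\nu_i)/2}$$
with constants $c_l>0$. The inequality of arithmetic and geometric means shows that $f$ is bounded. Moreover $\int f^{-\eta}d\mu<\infty$ for small $\eta>0$.

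Let $F$ be a Borel set and $x=\mu(F)$. The bound on $f$ and H\"older's inequality give
$$R(\nu)(F)\ge\max\left\{1-C(1-x),\ c\,x^{1+1/\eta}\right\}.$$
For a large enough integer $K$, the right side is at least $x^K$ on $[0,1]$: use the first term near $x=1$ and the second elsewhere. So if $X_1,\dots,X_K$ are independent with law $\mu$, every open set $O$ satisfies
$$R(\nu)(O)\le P(X_k\in O\text{ for some }k).$$
By Strassen's theorem on couplings supported by a closed set \cite[Theorem 11]{St}, this is the condition for the existence of a coupling in which $X\sim R(\nu)$ and $X\in\{X_1,\dots,X_K\}$. Take $K$ independent MCAR samples with scatter matrices $X_k$, and draw $X$ from its conditional law given these matrices. Keep the first sample for which $X_k=X$, and declare the other samples missing.
\end{proof}

The mechanism just built looks at the data that it discards. The MAR condition forbids this.

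\subsection{Data missing at random: the obstruction}

\begin{theorem}\label{obstruction}
If $R(\nu)$ has a MAR representation, then {\rm(C3)} holds.
\end{theorem}

\begin{proof}
Suppose that a value $a$ occurs $b\ge9$ times. By (C1), it occurs on an interval $B$, and $X_B\sim W_b(a)$. Sum the $\pi_M$ over the patterns having a given restriction to the rows in $B$, and integrate out the other rows of $G$. This gives a MAR mechanism for the rows in $B$. We may therefore assume that $r=b$ and $X\sim W_r(a)$.

For $t>1$, let $\theta=tI_r-\frac1r(t-t^{1-r})\mathbf 1\tp{\mathbf 1}$, where $\mathbf 1$ is the vector of ones. Then $\theta\in\Omega$ and $\Delta(\theta)=1$. For $0<|A|<r$,
$$\Delta(\theta_A)=t^{|A|-1}\left(t-\tfrac{|A|}{r}(t-t^{1-r})\right)\ge t/r.$$
Let $\zeta$ be $1$ or $e^{4\pi\ii/r}$, so that $\re\zeta>0$ and $\zeta^{-r/2}=1$. Write $u_M$ for the entries of $u$ in $M$, and $u_j$ for those in column $j$. The MAR condition gives
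$$\zeta^{-ra/2}=\LL_X(\zeta\theta)=\sum_M\int\pi_M(u_M)\exp\Big(-\frac\zeta2\sum_j\tp u_j\theta_{M_j}u_j\Big)\frac{du_M}{(2\pi)^{|M|/2}}.$$
The term indexed by $M$ has modulus at most $(\re\zeta)^{-|M|/2}\prod_j\Delta(\theta_{M_j})^{-1/2}$. It tends to 0 as $t\to\infty$, unless every column of $M$ is complete or empty.

Let $\pi_*$ be the sum of the $\pi_M$ over the patterns of this last kind, so that $0\le\pi_*\le1$. In the corresponding terms we may also integrate over the empty columns, because
$$(2\pi)^{-r/2}\int_{\R^r}e^{-\frac\zeta2\tp v\theta v}dv=\zeta^{-r/2}\Delta(\theta)^{-1/2}=1.$$
After the change of variables $u=\theta^{-1/2}v$, whose Jacobian is 1, we obtain
\begin{equation}\label{key}
\zeta^{-ra/2}=\lim_{t\to\infty}\int_{\R^{r\times N}}\pi_*(\theta^{-1/2}v)\,e^{-\zeta|v|^2/2}\frac{dv}{(2\pi)^{rN/2}}.
\end{equation}
For $\zeta=1$, this says that $\pi_*(\theta^{-1/2}G)\to1$ in probability. For $\zeta=e^{4\pi\ii/r}$, dominated convergence now shows that the limit in (\ref{key}) is $\zeta^{-rN/2}=1$. Hence $e^{-2\pi\ii a}=1$, and $a$ is an integer.
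\end{proof}

\subsection{Data missing at random: the construction}

We add observations one at a time, and we choose the observed coordinates of each one from the pivots of the current scatter matrix. Formulas (\ref{column}) and (\ref{tilt}) reduce this to a problem on chi-square variables.

Let $d_1,\dots,d_b$ be independent chi-square variables with degrees of freedom $a=(a_1,\dots,a_b)$, and let $0<\gamma_1\le\dots\le\gamma_b<1$. A \emph{rounding rule} for $(a,\gamma)$ consists of distinct final segments $A_l$ of $[1,b]$ and measurable functions $p_l\ge0$ on $(0,\infty)^b$, with $\sum_lp_l=1$, such that
\begin{equation}\label{rule}
\sum_lE\left[p_l(d/z)\right]\prod_{k\in A_l}z_k^{-1/2}=\prod_{k=1}^bz_k^{-\gamma_k/2}\qquad\text{for all }z\in(0,\infty)^b.
\end{equation}

We first treat equal $\gamma_k$. For $\alpha\ge0$ and $t>0$, put
$$g(x)=\prod_{k=1}^b\Gamma\Big(\frac{a_k+x}2\Big),\qquad F_\alpha(t)=\sum_{n\ge0}\frac{t^{\alpha+n}}{g(\alpha+n)},\qquad\tau=\prod_{k=1}^b\sqrt{d_k/2}.$$

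\begin{proposition}\label{explicit}
Suppose that $b\le8$, that $a_k\ge b+1-k$ for all $k$, and that all the $\gamma_k$ equal $\gamma$. Then $A_0=[1,b]$, $A_1=\emptyset$ and
\begin{equation}\label{p}
p_0=g(0)\big(F_0(\tau)-F_\gamma(\tau)\big),\qquad p_1=g(0)\big(F_\gamma(\tau)-F_1(\tau)\big)
\end{equation}
form a rounding rule.
\end{proposition}

\begin{proof}
Clearly $p_0+p_1=1$. The main point is that $F_\alpha(t)$ is nonincreasing in $\alpha$. Put
$$H(y)=\frac{\pi^2}{\sin^2(\pi y)\,g(\alpha-1+y)}=\frac{\Gamma(y)^2\Gamma(1-y)^2}{\prod_{j=0}^{b-1}\Gamma\big(\frac{y+\beta_j}2\big)},\qquad\beta_j=a_{b-j}+\alpha-1\ge j.$$
For $y=\sigma+\ii v$, with $\sigma\ge\frac12$ bounded and $|v|\ge1$, Stirling's formula gives
$$|H(y)|\le Ce^{-(8-b)\pi|v|/4}\,|v|^{-\sum_j(\sigma+\beta_j-1)/2}.$$
This is $O(|v|^{-12})$, even when $b=8$. We also have $H(y+2)=H(y)\prod_j2/(y+\beta_j)$, so the integral of $H(y)t^y$ over $\re y=\frac12+2n$ tends to 0 as $n\to\infty$. Summing the residues at $y=1,2,\dots$ gives
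\begin{equation}\label{mellin}
-\frac{\partial F_\alpha(t)}{\partial\alpha}=\frac{t^{\alpha-1}}{2\pi\ii}\int_{\re y=1/2}H(y)\,t^y\,dy.
\end{equation}

Let $\mathcal P$ be the class of functions on the strip $0<\re y<1$ of the form $\int_0^\infty u^ym(du)$, with $m$ a positive measure. It is closed under products. By the gamma and beta integrals, it contains $\Gamma(\lambda y+\beta)$ and $\Gamma(\lambda y+\beta)/\Gamma(\lambda y+\beta')$ for $\lambda>0$ and $0\le\beta\le\beta'$. We claim that $H\in\mathcal P$.

Let $H_0$ be the function $H$ for $b=8$ and $\beta_j=j$. Then
$$H(y)=H_0(y)\prod_{j=b}^7\Gamma\Big(\frac{y+j}2\Big)\prod_{j=0}^{b-1}\frac{\Gamma\big(\frac{y+j}2\big)}{\Gamma\big(\frac{y+\beta_j}2\big)},$$
so it is enough to treat $H_0$. By the duplication formula,
$$H_0(y)=c\,16^y\,\frac{\Gamma(y)\Gamma(1-y)^2}{\Gamma(y+2)\Gamma(y+4)\Gamma(y+6)}.$$
The Weber--Schafheitlin integral \cite[\S13.41]{W} states that, for $0<\re q<\mu+\frac12$,
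$$S_\mu(q):=2\sqrt\pi\int_0^\infty J_\mu(u)^2u^{-2q}du=\frac{\Gamma(q)\,\Gamma(\mu+\frac12-q)}{\Gamma(q+\frac12)\,\Gamma(\mu+\frac12+q)}.$$
Consequently
$$H_0(y)=c\,16^y\,S_{1/2}(y)\,S_{3/2}(y+1)\,\frac{\Gamma(y+\frac12)}{\Gamma(y+2)}\,\frac{\Gamma(y+\frac32)}{\Gamma(y+4)}\,\frac{\Gamma(y+3)}{\Gamma(y+6)}.$$
Every factor is in $\mathcal P$, which proves the claim. The function $v\mapsto H(\frac12+\ii v)$ is therefore integrable and positive definite, and its Fourier transform is nonnegative. By (\ref{mellin}), $F_\alpha(t)$ is nonincreasing in $\alpha$. Hence $p_0,p_1\ge0$.

Finally, $E\tau^x=g(x)/g(0)$ for $x\ge0$, and replacing $d$ by $d/z$ multiplies $\tau$ by $w=\prod_kz_k^{-1/2}$. For $w<1$, termwise integration gives
$$E\,p_0(d/z)=\sum_{n\ge0}(w^n-w^{n+\gamma})=\frac{1-w^\gamma}{1-w},$$
which is equivalent to (\ref{rule}). Since the $p_l$ are bounded, both sides of (\ref{rule}) are real analytic in $z$. The identity thus holds for all $z$.
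\end{proof}

For $a=(2,1)$, formula (\ref{p}) reduces to (\ref{example}), with $s=2\tau$. When $b\ge9$, the quotient $(1-w^\gamma)/(1-w)$ has poles in the domain $\re z_k>0$. The next proposition shows that incomplete observations avoid such poles, however large $b$ is, as long as equal values of $\gamma_k$ come in groups of at most eight.

\begin{proposition}\label{blocks}
Suppose that no value occurs more than eight times among $\gamma_1,\dots,\gamma_b$. There is a number $a_*(\gamma)$ such that a rounding rule for $(a,\gamma)$ exists whenever $\min_ka_k\ge a_*(\gamma)$.
\end{proposition}

\begin{proof}
Let $\gamma'_1<\dots<\gamma'_m$ be the distinct values, taken on the consecutive intervals $B_1,\dots,B_m$. Put $\gamma'_0=0$, $\gamma'_{m+1}=1$ and $\delta_l=\gamma'_{l+1}-\gamma'_l>0$. For $\lambda\in\C^m$ and $0\le l\le m$, define
$$\xi_l=\sum_{k>l}\lambda_k-\sum_{k=1}^m\gamma'_k\lambda_k,\qquad\omega_l=\frac1{1+e^{\re\xi_l}}.$$
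Then $\sum_l\delta_l\xi_l=0$ and $\lambda_k=\xi_{k-1}-\xi_k$. Let $D(\lambda)=2\pi-\max_k|\im\lambda_k|$ and $S=\{\lambda:D(\lambda)>0\}$. In the first three steps we construct holomorphic functions $P_0,\dots,P_m$ on $S$, real on $\R^m$, such that
\begin{equation}\label{eqs}
\sum_lP_l=1,\qquad\sum_lP_le^{\xi_l}=1,
\end{equation}
\begin{equation}\label{bounds}
P_l\ge c\,\omega_l\ \text{ on }\R^m,\qquad|P_l|\le C\omega_l/D\ \text{ on }S.
\end{equation}
In the last step we identify them with the expectations in (\ref{rule}).

\emph{Step 1: a solution on $\R^m$.} Put $t_l=\tanh(\xi_l/2)=\omega_l(e^{\xi_l}-1)$. The functions $q'_l=\delta_l\xi_l/t_l$ are smooth and positive, and $\sum_lq'_lt_l=0$. For $|\lambda|\ge1$ we have $\max_l\xi_l\ge c$ and $\min_l\xi_l\le-c$. On this set, with $t^\pm=\max(\pm t,0)$, the functions
$$q''_l=1+\Big(m+1-\sum_kt_k\Big)\frac{(t_l^+)^2}{\sum_k(t_k^+)^3}+(m+1)\frac{(t_l^-)^2}{\sum_k(t_k^-)^3}$$
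are of class $C^1$, and they are bounded together with their gradients. They satisfy $q''_l\ge1$ and $\sum_lq''_lt_l=0$.

Let $q_l$ be the convex combination of $q'_l$ and $q''_l$ given by a smooth cutoff, the same for all $l$, so that $q_l=q'_l$ for $|\lambda|\le2$ and $q_l=q''_l$ for $|\lambda|\ge3$. Put $Q_l=q_l\omega_l/\sum_kq_k\omega_k$. These $C^1$ functions satisfy (\ref{eqs}). Since $\max_k\omega_k\ge\frac12$, we have
$$c\,\omega_l\le Q_l\le C\omega_l,\qquad|\nabla Q_l|\le C\omega_l.$$

\emph{Step 2: an entire approximate solution.} For $0<\varepsilon\le1$, let $Q_l^\varepsilon$ be the convolution of $Q_l$ with the $N(0,\varepsilon^2I_m)$ density. These functions are entire, and their sum is 1. For real $u$ we have $\omega_l(\lambda+u)\le e^{C|u|}\omega_l(\lambda)$. It follows that
$$|Q_l^\varepsilon|\le Ce^{|\im\lambda|^2/(2\varepsilon^2)}\omega_l\ \text{ on }\C^m,\qquad|Q_l^\varepsilon-Q_l|\le C\varepsilon\omega_l,\quad|\nabla Q_l^\varepsilon|\le C\omega_l\ \text{ on }\R^m,$$
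with $C$ independent of $\varepsilon$. Also $\nabla Q^\varepsilon_l\to\nabla Q_l$ locally uniformly on $\R^m$ as $\varepsilon\to0$.

The error $h=1-\sum_lQ_l^\varepsilon e^{\xi_l}$ is entire and vanishes at 0. Thus
$$h=\sum_{k=1}^m\lambda_kh_k,\qquad h_k(\lambda)=\int_0^1(\partial_kh)(t\lambda)\,dt.$$
Note that $\omega_l|e^{\xi_l}|\le1$. For fixed $\varepsilon$, the function $h$ is therefore bounded when $\im\lambda$ is bounded, and Cauchy's estimates show that the $h_k$ are bounded on $S$. On $\R^m$ we have $h=\sum_l(Q_l-Q_l^\varepsilon)e^{\xi_l}$. Hence, on $\R^m$,
\begin{equation}\label{small}
|h|\le C\varepsilon,\qquad|h_k|\le C,\qquad h_k\to0\text{ locally uniformly as }\varepsilon\to0.
\end{equation}

\emph{Step 3: removing the error.} Let $\kappa(x)$ be $e^{-x^2}$ times a real even polynomial, chosen so that $\kappa(2\pi\ii n)=1$ for the integers $|n|\le m$. On the strip $|\im x|\le2\pi m$, the function $\varphi(x)=(1-\kappa(x))/(1-e^x)$ is holomorphic, and $|\varphi(x)|\le C/(1+e^{\re x})$.

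Put $\psi_j(\lambda)=Q^1_j(-\lambda)$. Then $\sum_j\psi_j=1$ and $|\psi_j|\le C\min(1,e^{\re\xi_j})$ on $S$. Put $\kappa_{jk}=\kappa(\xi_k-\xi_j)$. Multiply the identity $1-\prod_k\kappa_{jk}=\sum_k(1-\kappa_{jk})\prod_{n<k}\kappa_{jn}$ by $\psi_j$ and sum over $j$. We obtain
$$1=Y+\sum_{j,k}c_{jk}\,(e^{\xi_j}-e^{\xi_k}),$$
where
$$Y=\sum_j\psi_j\prod_k\kappa_{jk},\qquad c_{jk}=\psi_j\,e^{-\xi_j}\varphi(\xi_k-\xi_j)\prod_{n<k}\kappa_{jn}.$$
These functions do not depend on $\varepsilon$. On $S$ they satisfy
$$|Y|\le Ce^{-c|\re\lambda|^2},\qquad|c_{jk}|\le C\,\frac{\min(1,e^{\re\xi_j})}{e^{\re\xi_j}+e^{\re\xi_k}}\le C\min(\omega_j,\omega_k).$$
It follows that
$$h=\sum_{j,k}h\,c_{jk}\,(e^{\xi_j}-e^{\xi_k})+\sum_{k=1}^mYh_k\,e^{-\xi_k}\frac{\lambda_k}{e^{\lambda_k}-1}\,(e^{\xi_{k-1}}-e^{\xi_k}).$$
The quotient $\lambda_k/(e^{\lambda_k}-1)$ is holomorphic on $S$, with modulus at most $C(1+|\lambda|)/D$. The Gaussian decay of $Y$ absorbs every exponential factor. Collecting terms, we have written
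$$h=\sum_{j,k}h_{jk}\,(e^{\xi_j}-e^{\xi_k}),\qquad|h_{jk}|\le C_\varepsilon\min(\omega_j,\omega_k)/D\ \text{ on }S.$$
The $h_{jk}$ are real on $\R^m$. By (\ref{small}), $h_{jk}/\min(\omega_j,\omega_k)\to0$ uniformly on $\R^m$ as $\varepsilon\to0$. For a small fixed $\varepsilon$, the functions
$$P_l=Q_l^\varepsilon+\sum_k(h_{lk}-h_{kl})$$
therefore satisfy (\ref{eqs}) and (\ref{bounds}).

\emph{Step 4: Laplace inversion.} For $z\in\C^b$ with all $\re z_i>0$, put $\lambda_k(z)=-\frac12\sum_{i\in B_k}\log z_i$. Then
$$|\im\lambda_k(z)|<|B_k|\,\pi/4\le2\pi.$$
This is where the hypothesis is used: the functions $\Phi_l(z)=P_l(\lambda(z))$ are holomorphic on the whole product of half-planes.

Let $x\in(0,\infty)^b$, let $\frac12\le\re\zeta_i\le2$, and write $x\zeta=(x_i\zeta_i)_i$. We have $D(\lambda(x\zeta))\ge c/\prod_i(1+|\im\zeta_i|)$ and $|\re\lambda(x\zeta)-\lambda(x)|\le C\sum_i\log(2+|\im\zeta_i|)$. So (\ref{bounds}) gives constants $C$ and $K$, independent of $x$, such that
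\begin{equation}\label{symbol}
|\Phi_l(x\zeta)|\le C\,\Phi_l(x)\prod_i(1+|\im\zeta_i|)^K.
\end{equation}
Iterating this bound with real $\zeta$ shows that $\Phi_l(x)$ grows at most polynomially in each $x_i$.

Assume that $\alpha_i=a_i/2\ge K+2$ for all $i$. For $y\in\R^b$, define
$$f_l(y)=\frac1{(2\pi\ii)^b}\int_{\re z=x}e^{\sum y_iz_i}\,\Phi_l(z)\prod_iz_i^{-\alpha_i}\,dz.$$
The integral converges absolutely and does not depend on $x$, by (\ref{symbol}) and Cauchy's theorem. The function $f_l$ is real and continuous, and $|f_l(y)|\le C_xe^{\sum x_iy_i}$ for every $x$. Letting $x_i\to\infty$ shows that $f_l(y)=0$ if some $y_i<0$. Fourier inversion now gives
\begin{equation}\label{inverse}
\int_{(0,\infty)^b}e^{-\sum y_iz_i}f_l(y)\,dy=\Phi_l(z)\prod_iz_i^{-\alpha_i}.
\end{equation}

For $y\in(0,\infty)^b$, choose $x_i=\alpha_i/y_i$. Then $f_l(y)$ is a positive multiple of
$$\int_{\R^b}\frac{\Phi_l(x\zeta)}{\Phi_l(x)}\prod_ie^{\ii v_i\sqrt{\alpha_i}}\,\zeta_i^{-\alpha_i}\,dv,\qquad\zeta_i=1+\frac{\ii v_i}{\sqrt{\alpha_i}}.$$
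The integrand is dominated by the integrable function
$$C\prod_i(1+|v_i|)^K\Big(1+\frac{v_i^2}{K+2}\Big)^{-(K+2)/2}.$$
As $\min_i\alpha_i\to\infty$, it tends to $e^{-|v|^2/2}$ for each $v$. The convergence is uniform in $x$, by (\ref{symbol}) and Cauchy's estimates at $\zeta=(1,\dots,1)$. The integral thus tends to $(2\pi)^{b/2}$ uniformly in $x$. Hence all the $f_l$ are positive on $(0,\infty)^b$ once $\min_ia_i$ is large enough.

By (\ref{eqs}) and (\ref{inverse}), $\sum_lf_l(y)=\prod_iy_i^{\alpha_i-1}/\Gamma(\alpha_i)$. Put
$$p_l(d)=\frac{f_l(d/2)}{\sum_kf_k(d/2)},\qquad A_l=B_{l+1}\cup\dots\cup B_m.$$
Formula (\ref{inverse}) says that $E\,p_l(d/z)=\Phi_l(z)$. The second identity in (\ref{eqs}), multiplied by $\exp\sum_k\gamma'_k\lambda_k(z)$, is then (\ref{rule}).
\end{proof}

\begin{theorem}\label{exist}
Let $\nu\in\Xi$ satisfy {\rm(C1)}, {\rm(C2)} and {\rm(C3)}. Then $R(\nu)$ has a monotone MAR representation in each of the following cases:
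\begin{enumerate}
\item[\rm(a)] any two non-integer coordinates of $\nu$ with the same integer part are equal;
\item[\rm(b)] $\nu_1\ge n_0$, where $n_0$ depends only on $r$ and on the fractional parts of the $\nu_i$;
\item[\rm(c)] $r\le8$ and $\nu_1\ge r$.
\end{enumerate}
In cases {\rm(a)} and {\rm(b)} one can take $N=\lceil\nu_r\rceil$, with row $i$ observed exactly in its first $\lfloor\nu_i\rfloor$ or $\lceil\nu_i\rceil$ entries.
\end{theorem}

\begin{proof}
We first describe one step. Suppose that $X\sim R(\mu)$ comes from a monotone MAR representation. Let $B\subset\Pi(\mu)$ be a nonempty interval, and let $B^+$ be the set of indices to its right. Let $(A_l,p_l)$ be a rounding rule for the pivots $d_B$ of $X$ and some $(\gamma_i)_{i\in B}$. Append an independent Gaussian column, and observe it on $A_l\cup B^+$ with probability $p_l(d_B)$. On the null set where the pivots are not defined, make any fixed choice.

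Since $d_B$ is a function of the entries already observed, the enlarged mechanism is monotone and MAR. By (\ref{column}), (\ref{tilt}) and (\ref{rule}), the new scatter matrix has the transform
$$\prod_{i=1}^rz_i^{-\mu_i/2}\prod_{i\in B}z_i^{-\gamma_i/2}\prod_{i\in B^+}z_i^{-1/2}.$$
Its law is thus a Riesz distribution, whose parameter is $\mu$ increased by $\gamma_i$ on $B$ and by 1 on $B^+$.

\emph{Cases} (a) \emph{and} (b). Put $\nu^{(n)}=(\min(\nu_i,n))_i$. We represent $R(\nu^{(n)})$ with $n$ columns, by induction on $n$, starting from $X=0$. Let $B=\{i:n<\nu_i<n+1\}$. If $B$ is empty, append a column observed on $\{i:\nu_i\ge n+1\}$.

Otherwise $B$ is an interval, and (C2) gives $n-\rho_i\ge1$ for $i\in B$, where $\rho_i$ refers to $\nu$. The vectors $\nu^{(n)}$ and $\nu$ agree to the left of $B$. By induction on $i$, they have the same $\rho_i$ for $i\in B$. So $B\subset\Pi(\nu^{(n)})$, and the pivots of $R(\nu^{(n)})$ on $B$ have degrees of freedom $n-\rho_i$. These are consecutive decreasing positive integers.

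Put $\gamma_i=\nu_i-n$ on $B$. In case (a), the $\gamma_i$ are equal and $|B|\le8$, so Proposition \ref{explicit} applies. In case (b), the degrees of freedom exceed $\nu_1-r$. Only finitely many vectors $\gamma$ can be formed from the given fractional parts, so Proposition \ref{blocks} applies if $n_0$ is large enough. In both cases the step above produces $R(\nu^{(n+1)})$. We stop at $n=\lceil\nu_r\rceil$. Row $i$ is observed in every column $j\le\nu_i$ and in no column $j>\lceil\nu_i\rceil$.

\emph{Case} (c). Start from $\lfloor\nu_1\rfloor$ complete columns. For $i=1,\dots,r$ in turn, raise the common value of the coordinates in $[i,r]$ to $\nu_i$. The integer part of the increase is supplied by columns observed on $[i,r]$. The fractional part, if any, is supplied by one step with $B=[i,r]$. All the coordinates remain at least $r$, so the pivot of index $k$ always has at least $r+1-k$ degrees of freedom. Proposition \ref{explicit} therefore applies at each step.
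\end{proof}

\begin{corollary}\label{main}
{\rm(i)} Let $\nu>r-1$ be a real number that is not an integer. Then $W_r(\nu)$ has a MAR representation if and only if $\nu>r$ and $r\le8$.

{\rm(ii)} Fix $r$ and the fractional parts of $\nu_1,\dots,\nu_r$. There is a number $n_0$ such that, for $\min_i\nu_i\ge n_0$, the law $R(\nu)$ has a MAR representation if and only if {\rm(C1)} and {\rm(C3)} hold.
\end{corollary}

\begin{proof}
For $W_r(\nu)$ with $\nu$ not an integer, (C2) means $\nu>r$ and (C3) means $r\le8$. In (ii), take $n_0>r$, so that $\nu\in\Xi$ and (C2) holds. Necessity follows from Theorems \ref{general} and \ref{obstruction}, and sufficiency from cases (a) and (b) of Theorem \ref{exist}.
\end{proof}

\begin{remark}
For $W_r(\nu)$, the construction takes $\lfloor\nu\rfloor$ complete observations and adds one more with the probability $p_0$ of (\ref{p}). This is a randomized stopping time, so the bound $r\ge9$ in Proposition \ref{stop} is sharp. Multiplying the observations by $\Sigma^{1/2}$ gives the representation for any positive definite covariance $\Sigma$.
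\end{remark}

\begin{remark}\label{limit}
For parameters that satisfy (C1)--(C3) but fall in none of the cases of Theorem \ref{exist}, we have not decided whether a MAR representation exists. For monotone representations and $r\ge9$, the bound $n_0$ must depend on the fractional parts, as the following argument shows.

Under MAR, the event that the entry $(i,j)$ is missing is independent of $g_{ij}$. Hence $EN_i=EX_{ii}=\nu_i$. For a monotone representation, this gives $P(N_1\ne N_r)\le\nu_r-\nu_1$. Let $\zeta=e^{4\pi\ii/r}$. Integrating the identity $\sum_M\pi_M=1$ against $(\zeta/2\pi)^{rN/2}e^{-\zeta|u|^2/2}$ gives
$$E\left[\zeta^{|\mathbf M|/2}e^{(1-\zeta)\tr X/2}\right]=1.$$
We have $\zeta^{|\mathbf M|/2}=1$ when $N_1=N_r$. Moreover $\tr X$ is chi-square with $r\bar\nu$ degrees of freedom, where $\bar\nu$ is the mean of the $\nu_i$. Therefore
$$|1-e^{-2\pi\ii\bar\nu}|\le2E\left[e^{(1-\re\zeta)\tr X/2};\ N_1\ne N_r\right].$$
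By H\"older's inequality, the right side tends to 0 as $\nu$ tends to a constant vector $(a,\dots,a)$. So if $a$ is not an integer, however large, no $\nu$ close enough to $(a,\dots,a)$ has a monotone MAR representation.
\end{remark}

\end{document}
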